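\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}

\title{A One-Vector Proof for Koopman-Based Stabilization from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman-based control from noisy data leads to large matrix inequalities, which are usually linked to stability through a chain of matrix lemmas. This paper gives an elementary proof of the direct data-driven stabilization theorem of Lin et al. The setting is theirs: a lifted bilinear model is consistent with the data, its residual obeys a known proportional bound on a compact operating region, and solutions evolve in that region. We evaluate the linear matrix inequality (LMI) at one explicit vector and read off the Lyapunov inequality. No Schur complement, Petersen's lemma or dualization lemma is needed. The proof allows any number of inputs, and gives exponential stability on the stated region of attraction together with an input-to-state estimate. For the indirect approach, after correcting one eigenvalue constant, we show that every solution of the design inequality also solves the direct LMI. Scalar examples show why the consistency hypothesis, the operating region and the correction are needed.
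\end{abstract}

\section{Introduction}

\subsection{Koopman Operator and Bilinear Models}
The Koopman operator \cite{Koopman} describes a nonlinear flow by its linear action on observables. For a control-affine plant, a finite dictionary of observables gives a bilinear model, which is exact under invariance conditions \cite{Goswami} and otherwise carries a residual. Bounds on this residual that are proportional to the lifted state and the input were derived in \cite{Strasser,Kernel}. They allow a controller designed for the model to be certified for the plant.

\subsection{Stability Certificates in Data-Driven Control}
For a known bilinear model, LMIs provide a linear feedback with an ellipsoidal region of attraction \cite{Khlebnikov}. Str\"asser et al.\ \cite{Strasser} treated identified Koopman models with a proportional residual. When the data are noisy, a whole set of models must be stabilized. Linear systems have been handled by the matrix S-lemma \cite{vanWaarde}, by Petersen's lemma \cite{Petersen} and by a related relaxation \cite{Seuret}. Bilinear systems without residual were handled in \cite{Setpoint}.

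Lin et al.\ \cite{Lin} combined the bilinear term, the residual and the noise in one LMI. Their main result, \cite[Theorem 1]{Lin}, states that any solution of this LMI gives a stabilizing controller with a guaranteed region of attraction. Its proof has two stages.
\begin{itemize}
\item The consistent models are parametrized as a matrix ellipsoid. Three Schur complements and Petersen's lemma then give a model-based inequality for each of them.
\item That inequality is turned into a Lyapunov inequality by two more Schur complements and the dualization lemma, along the lines of \cite{Strasser}.
\end{itemize}
The indirect counterpart, \cite[Theorem 2]{Lin}, takes another application of Petersen's lemma. More recently, Xie et al.\ \cite{Xie} gave a discrete-time sum-of-squares design, whose proof also rests on Schur complements and dualization.

\subsection{Motivations and Contributions}
A negative definite matrix has a negative quadratic form at every nonzero vector. To prove stability, it therefore suffices to find, for each state, one vector at which this form dominates the derivative of the Lyapunov function. This paper writes such a vector down.

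We keep the setting of \cite{Lin}: a data-consistent model with a proportional residual bound (Assumption~\ref{as:model}), and solutions that evolve in the region where the bound holds. The contributions are the following.
\begin{itemize}
\item For the direct approach, one substitution replaces both stages above (Proposition~\ref{pr:key}). The LMI, the controller and the region of attraction are unchanged (Theorem~\ref{th:direct}). The proof uses no result from \cite{Lin} or from robust control, and covers several inputs at no extra cost.
\item For the indirect approach, the design inequality implies the direct LMI with the same variables (Theorem~\ref{th:indirect}). This requires a constant $\rho$ to be at most the least eigenvalue of the data Gram matrix. In \cite{Lin} it is printed as the reciprocal of that eigenvalue, and the statement can then fail.
\end{itemize}

Section~2 fixes the setting. Sections~3 and~4 treat the direct and indirect approaches. Section~5 discusses the operating region and earlier proofs, Section~6 gives examples, and Section~7 concludes.

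\textbf{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the supremum of the norm over time. The operator $\col$ stacks its arguments vertically, $\otimes$ is the Kronecker product, $\dagger$ is the pseudo-inverse, and $*$ marks a block determined by symmetry. We read $v/\|v\|$ as $0$ when $v=0$.

\section{Mathematical Preliminaries}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i+\overline d,
\end{equation}
where $f,g_i:\R^n\to\R^n$ are continuously differentiable, $f(0)=0$, and $\overline d$ is a bounded measurable function of time. A state-dependent disturbance is covered by evaluating it along the solution.

The operating region consists of compact sets $\X\subset\R^n$ and $\U\subset\R^m$ that contain the origins. In \cite{Lin}, the plant is posed with $x\in\X$ and $u\in\U$. We call a solution \emph{admissible} if it meets these constraints throughout its time interval. Section~5.1 gives a condition under which this is automatic.

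The dictionary $\Psi:\R^n\to\R^N$ is continuously differentiable, with $\Psi(0)=0$ and $x=C\Psi(x)$ on $\X$ for some matrix $C$. Let $\ell>0$ bound the norm of the Jacobian $\nabla\Psi$ on a ball containing $\X$. Then
\begin{equation}\label{eq:norms}
\|x\|\le\|C\|\,\|\Psi(x)\|,\qquad \|\Psi(x)\|\le\ell\|x\|\qquad(x\in\X).
\end{equation}

Put $z=\Psi(x)$ and $w=\col(z,u,u\otimes z)$. For any matrix $\Theta=[A\ B_0\ B_1\ \cdots\ B_m]$, the chain rule gives the lifted system
\begin{equation}\label{eq:lifted}
\dot z=\Theta w+r_\Theta(x,u)+d,
\end{equation}
where $d=\nabla\Psi(x)\overline d$ and $r_\Theta(x,u):=\nabla\Psi(x)\bigl(f(x)+\sum_i g_i(x)u_i\bigr)-\Theta w$ is the residual.

\section{Direct Data-Driven Control Approach}

\subsection{Problem Formulation}
From $T$ samples we form $W_0=[w_0\ \cdots\ w_{T-1}]$ and $Z_1=[\dot z_0\ \cdots\ \dot z_{T-1}]$. Given a noise bound $\Delta$, the models consistent with the data form the set
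\[
\mathcal C=\bigl\{\Theta:\ (Z_1-\Theta W_0)(Z_1-\Theta W_0)^\top\preceq\Delta\Delta^\top\bigr\}.
\]
The next assumption collects the hypotheses (11), (20) and (21) of \cite{Lin}.

\begin{assumption}\label{as:model}
For given $c_1,c_2>0$, there is $\Theta\in\mathcal C$ such that $\|r_\Theta(x,u)\|\le c_1\|\Psi(x)\|+c_2\|u\|$ on $\X\times\U$.
\end{assumption}

\begin{remark}
Such constants exist for every $\Theta$. Indeed, $r_\Theta=r_0(x)+r_1(x)u$, where $r_1$ is bounded on $\X$ and $r_0=\nabla\Psi f-A\Psi$ is bounded by a multiple of $\|x\|$, hence of $\|\Psi(x)\|$. The assumption says that the design uses valid constants.
\end{remark}

The design variables are $P=P^\top\succ0$, $L\in\R^{N\times m}$ and positive scalars $c,\mu,\nu,\tau,\alpha,\beta$ with $1/\alpha+1/\beta=1$. Define
\begin{gather*}
\mathbf A=W_0W_0^\top,\qquad \mathbf B=-W_0Z_1^\top,\qquad \mathbf C=Z_1Z_1^\top-\Delta\Delta^\top,\\
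\bar P=I_m\otimes P,\qquad F=\col(P,L^\top,0),\qquad G=\col(0,0,\bar P),
\end{gather*}
where the rows of $F$ and $G$ are partitioned like $w$. The design matrix is
\begin{equation}\label{eq:M}
M=\begin{bmatrix}
\tau I_N-\frac1\mu\mathbf C&*&*&*&*&*\\
0&-\frac1\nu\bar P&*&*&*&*\\
F-\frac1\mu\mathbf B&-G&-\frac1\mu\mathbf A&*&*&*\\
L^\top&0&0&-\frac\nu cI_m&*&*\\
P&0&0&0&-\frac{\tau}{\alpha c_1^2}I_N&*\\
L^\top&0&0&0&0&-\frac{\tau}{\beta c_2^2}I_m
\end{bmatrix}.
\end{equation}
For $m=1$ this is the matrix (31) of \cite{Lin}. Its $(2,3)$ block is printed there with a sign that breaks symmetry, and we use the sign in \cite[(33)]{Lin}. The other symmetric choice gives a congruent matrix.

The controller, the Lyapunov function and the claimed region of attraction are
\begin{equation}\label{eq:ctrl}
u=L^\top P^{-1}z,\qquad V=z^\top P^{-1}z,\qquad \X_{RoA}=\{x\in\X:V\le c\}.
\end{equation}

\subsection{Main Results for Direct Data-Driven Control}
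The following proposition is the whole algebraic part of the proof.

\begin{proposition}\label{pr:key}
Suppose $M\preceq-\lambda I$ with $\lambda>0$. For $z\in\R^N$, let $y=P^{-1}z$ and let $u,V$ be as in \eqref{eq:ctrl}. Then, for all $\Theta\in\mathcal C$ and all $r$ with $\|r\|\le c_1\|z\|+c_2\|u\|$,
\begin{equation}\label{eq:key}
2y^\top(\Theta w+r)\le-\lambda\|y\|^2+\tfrac1\nu\|u\|^2(V-c).
\end{equation}
\end{proposition}

\begin{proof}
For any vector $\xi=\col(y,s,q,a,b_1,b_2)$, multiplying out \eqref{eq:M} gives
\begin{subequations}\label{eq:form}
\begin{align}
\xi^\top M\xi={}&2q^\top(Fy-Gs)\label{eq:f1}\\
&+\tfrac1\mu\bigl(\|\Delta^\top y\|^2-\|Z_1^\top y-W_0^\top q\|^2\bigr)\label{eq:f2}\\
&+2a^\top L^\top y-\tfrac\nu c\|a\|^2-\tfrac1\nu s^\top\bar Ps\label{eq:f3}\\
&+2b_1^\top Py+2b_2^\top L^\top y+\tau\Bigl(\|y\|^2-\tfrac{\|b_1\|^2}{\alpha c_1^2}-\tfrac{\|b_2\|^2}{\beta c_2^2}\Bigr).\label{eq:f4}
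\end{align}
\end{subequations}
Take $y=P^{-1}z$, so that $Py=z$ and $L^\top y=u$, and choose
\begin{equation}\label{eq:vector}
s=-u\otimes y,\quad q=\Theta^\top y,\quad a=\frac c\nu u,\quad
b_1=c_1\|y\|\frac{z}{\|z\|},\quad b_2=c_2\|y\|\frac{u}{\|u\|}.
\end{equation}
\begin{itemize}
\item Line \eqref{eq:f1} equals $2y^\top\Theta w$, because $Fy-Gs=w$.
\item Line \eqref{eq:f2} is nonnegative, because $\Theta\in\mathcal C$.
\item Line \eqref{eq:f3} equals $\frac1\nu\|u\|^2(c-V)$, because $s^\top\bar Ps=\|u\|^2V$.
\item Line \eqref{eq:f4} is at least $2\|y\|(c_1\|z\|+c_2\|u\|)\ge2y^\top r$, because $\|b_i\|\le c_i\|y\|$ and $1/\alpha+1/\beta=1$.
\end{itemize}
The four lines add up to $\xi^\top M\xi\le-\lambda\|\xi\|^2\le-\lambda\|y\|^2$, which gives \eqref{eq:key}.
\end{proof}

In \cite[Section 3.2]{Lin}, stability under disturbances means exponential stability for $\overline d=0$ and input-to-state stability for bounded $\overline d$. We now state the main theorem with both properties written out.

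\begin{theorem}[{\cite[Theorem 1]{Lin}, for any $m$}]\label{th:direct}
Let Assumption~\ref{as:model} hold and let $M\prec0$. There are constants $k,\eta,\delta>0$ such that every admissible solution of \eqref{eq:plant} under the controller \eqref{eq:ctrl}, with $x(0)\in\X_{RoA}$, satisfies
\begin{equation}\label{eq:iss}
\|x(t)\|\le k\bigl(e^{-\eta t/2}\|x(0)\|+\|\overline d\|_\infty\bigr),
\end{equation}
and remains in $\X_{RoA}$ if $\|\overline d\|_\infty\le\delta$. In particular, for $\overline d=0$ the origin is exponentially stable with respect to admissible solutions, and its region of attraction contains $\X_{RoA}$.
\end{theorem}

\begin{proof}
Let $-\lambda$ be the largest eigenvalue of $M$, and set
\[
\eta=\frac{\lambda}{2\|P\|},\qquad \delta^2=\frac{c\lambda\eta}{2\ell^2},\qquad \gamma=\frac{c\,\|\overline d\|_\infty^2}{\delta^2}.
\]
By \eqref{eq:lifted}, $\dot V=2y^\top(\Theta w+r_\Theta+d)$ for almost every $t$. Since $2y^\top d\le\frac\lambda2\|y\|^2+\frac2\lambda\|d\|^2$ and $V\le\|P\|\|y\|^2$, Proposition~\ref{pr:key} yields
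\begin{equation}\label{eq:Vdot}
\dot V\le-\eta(V-\gamma)+\tfrac1\nu\|u\|^2(V-c).
\end{equation}

Suppose $\|\overline d\|_\infty\le\delta$, that is, $\gamma\le c$. Then $\dot V\le(\|u\|^2/\nu-\eta)(V-c)$. Hence $(V-c)\exp\int_0^t(\eta-\|u\|^2/\nu)$ is nonincreasing, and $V\le c$ persists. The last term of \eqref{eq:Vdot} can therefore be dropped, and integration gives
\begin{equation}\label{eq:Vbound}
V(t)\le e^{-\eta t}V(0)+\gamma.
\end{equation}
By \eqref{eq:norms}, $V$ lies between two positive multiples of $\|x\|^2$ on $\X$, so \eqref{eq:iss} follows.

If instead $\|\overline d\|_\infty>\delta$, then \eqref{eq:iss} holds for any $k\ge\max_{x\in\X}\|x\|/\delta$, simply because $x(t)\in\X$.
\end{proof}

\begin{remark}
The constants do not depend on $\Theta$, and the derivation of \eqref{eq:Vbound} uses only the lifted equation and the bounds on $r_\Theta$ and $d$. Thus one controller serves all lifted bilinear systems in $\mathcal C$, as asserted in \cite{Lin}. The full row rank of $W_0$, which is assumed there, was not used. It follows from $M\prec0$ by looking at the third diagonal block.
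\end{remark}

\section{Indirect Data-Driven Control Approach}

\subsection{Least-Squares Identification}
Let $W_0$ have full row rank. Extended dynamic mode decomposition returns the model
\[
\hat\Theta=[\hat A\ \hat B_0\ \hat B_1\ \cdots\ \hat B_m]=Z_1W_0^\dagger.
\]
The normal equations $(Z_1-\hat\Theta W_0)W_0^\top=0$ give, for all $y$ and $q$,
\begin{equation}\label{eq:pyth}
\|Z_1^\top y-W_0^\top q\|^2=\|(Z_1-\hat\Theta W_0)^\top y\|^2+\|W_0^\top(q-\hat\Theta^\top y)\|^2.
\end{equation}
For $\rho>0$ and $P\prec\frac{\rho}{\mu\nu}I_N$, the indirect design of \cite{Lin} requires the following matrix (stated there for $m=1$) to be negative definite:
\begin{align*}
H={}&\hat AP+P\hat A^\top+\hat B_0L^\top+L\hat B_0^\top+\mathbf R+\tfrac1\mu\Delta\Delta^\top+\tfrac\mu\rho(P^2+LL^\top)\\
&+\nu\sum_{i=1}^m\hat B_iP\bigl(I_N-\tfrac{\mu\nu}{\rho}P\bigr)^{-1}\hat B_i^\top,
\end{align*}
where $\mathbf R=\tau I_N+\frac{\alpha c_1^2}{\tau}P^2+\bigl(\frac{\beta c_2^2}{\tau}+\frac c\nu\bigr)LL^\top$.

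\subsection{Main Results for Indirect Data-Driven Control}

\begin{theorem}\label{th:indirect}
Let $0<\rho\le\lambda_{\min}(W_0W_0^\top)$, $P\prec\frac{\rho}{\mu\nu}I_N$ and $H\prec0$. Then $M\prec0$ with the same design variables. Under Assumption~\ref{as:model}, the conclusions of Theorem~\ref{th:direct} therefore hold.
\end{theorem}

\begin{proof}
Let $\xi$ be arbitrary. We bound \eqref{eq:form} by completing squares:
\begin{equation}\label{eq:square}
2p^\top v-p^\top Sp\le v^\top S^{-1}v\quad\text{for }S\succ0,\quad\text{with equality only if }p=S^{-1}v.
\end{equation}
Put $h=q-\hat\Theta^\top y$, $v=Fy-Gs$ and $s=\col(s_1,\dots,s_m)$. By \eqref{eq:pyth}, $\|Z_1^\top y-W_0^\top q\|^2\ge\rho\|h\|^2$. Applying \eqref{eq:square} to $h$, the sum of \eqref{eq:f1} and \eqref{eq:f2} is at most
\[
2y^\top\hat\Theta v+\tfrac\mu\rho\|v\|^2+\tfrac1\mu\|\Delta^\top y\|^2.
\]
Applying it to $a,b_1,b_2$, the sum of \eqref{eq:f3} and \eqref{eq:f4} is at most $y^\top\mathbf Ry-\frac1\nu s^\top\bar Ps$.

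Now insert $v=\col(Py,L^\top y,-\bar Ps)$. The terms containing $s_i$ are $-2s_i^\top P\hat B_i^\top y-s_i^\top Ss_i$ with $S=\frac1\nu P(I_N-\frac{\mu\nu}\rho P)\succ0$. By \eqref{eq:square} they are at most $\nu y^\top\hat B_iP(I_N-\frac{\mu\nu}\rho P)^{-1}\hat B_i^\top y$. Altogether,
\[
\xi^\top M\xi\le y^\top Hy\le0.
\]
If $\xi^\top M\xi=0$, then $y=0$. The equality case of \eqref{eq:square} then forces $s,a,b_1,b_2$ to vanish, and finally $q=h=0$. Hence $M\prec0$.
\end{proof}

\begin{remark}
In \cite[Theorem 2]{Lin} the constant is printed as $\rho=1/\lambda_{\min}(W_0W_0^\top)$. Theorem~\ref{th:indirect} covers this value when $\lambda_{\min}(W_0W_0^\top)\ge1$. Otherwise the printed statement can fail (Section~6.2).
\end{remark}

\begin{remark}
The proof in \cite{Lin} also covers the models $(Z_1-D)W_0^\dagger$ with $DD^\top\preceq\Delta\Delta^\top$, which need not lie in $\mathcal C$. To recover them, apply Theorem~\ref{th:indirect} with the data $(W_0,Z_1)$ replaced by $(\sqrt\rho\,I,\sqrt\rho\,\hat\Theta)$. This leaves $H$ unchanged and turns $\mathcal C$ into the set $\{\Theta:\rho(\Theta-\hat\Theta)(\Theta-\hat\Theta)^\top\preceq\Delta\Delta^\top\}$. That set contains all these models, since $\rho\|W_0^\dagger\|^2\le1$.
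\end{remark}

\section{Discussions on the Results}

\subsection{Validity of the Operating Region}
The LMI contains no information about $\X$ or $\U$, so it cannot by itself keep a solution admissible. The following condition, checked after the design, does so.

\begin{corollary}\label{co:region}
In Theorem~\ref{th:direct}, suppose that $\X_{RoA}\subset\operatorname{int}\X$ and $L^\top P^{-1}\Psi(\X_{RoA})\subset\operatorname{int}\U$. Then every maximal closed-loop solution with $x(0)\in\X_{RoA}$ and $\|\overline d\|_\infty\le\delta$ exists and is admissible for all $t\ge0$. If $0\in\operatorname{int}\X$ and $0\in\operatorname{int}\U$, both inclusions can be achieved by decreasing $c$, and this preserves $M\prec0$.
\end{corollary}

\begin{proof}
Let $[0,t_1)$ be the longest half-open interval on which the solution exists and is admissible. The inclusions give $t_1>0$. On this interval the solution stays in the compact set $\X_{RoA}$ and has a bounded derivative. If $t_1$ were finite, it would have a limit in $\X_{RoA}$ and would continue admissibly beyond $t_1$, a contradiction.

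For the last claim, \eqref{eq:norms} shows that $\X_{RoA}$ shrinks to the origin as $c\to0$. The only block of $M$ that changes is $-\frac\nu cI_m$, and it decreases.
\end{proof}

\subsection{Comparison with Existing Works}
The LMI, the controller and the main theorem are due to Lin et al.\ \cite{Lin}, and we know of no other proof of that theorem. The table lists the matrix tools used in its proof and in the proofs of the closest related results.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Proof&Residual&Schur complements&Petersen's lemma&Dualization\\
\midrule
\cite[Theorem 1]{Setpoint}&no&2&2&0\\
\cite[Theorem 1]{Lin}&yes&5&1&1\\
\cite[Theorem 1]{Xie}&yes&2&0&2\\
Theorem~\ref{th:direct} here&yes&0&0&0\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Several ingredients are known.} Passing to $y=P^{-1}z$ and discarding a term of known sign are standard LMI techniques \cite{Boyd}. The choice $q=\Theta^\top y$ is the easy direction of the matrix S-lemma \cite{vanWaarde}; see also \cite{Seuret}. Bounding the bilinear term on a level set of $V$ goes back at least to \cite{Khlebnikov} and is used in \cite{Setpoint,Strasser}. The fact behind \eqref{eq:pyth}, that $\mathcal C$ is centered at the least-squares model, is noted in \cite{Petersen}.

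\textbf{The simplification is the joint choice \eqref{eq:vector}.} Using the S-lemma in place of Petersen's lemma would shorten the first stage of \cite{Lin}, but would leave the second. The choice $s=-u\otimes y$ makes the LMI produce the exact regressor $w$, so the bilinear term never has to be modeled as an uncertainty. The choices of $b_1,b_2$ produce the residual bound without squaring it. No intermediate matrix inequality remains.

\textbf{The agreement of the two designs is partly automatic.} In \cite[Section 6]{Lin}, a controller from the indirect design is checked numerically against the direct LMI. By Theorem~\ref{th:indirect}, this check always succeeds when $\rho\le\lambda_{\min}(W_0W_0^\top)$.

\section{Numerical Examples}
The examples can be checked by hand. Let $n=N=m=1$, $\Psi(x)=x$ and $\U=[-1,1]$. Take the four samples $(x_j,u_j)=(\pm\varepsilon,\pm1)$ with $\dot x_j=-\frac74x_j+u_j$. Then
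\[
W_0W_0^\top=4\operatorname{diag}(\varepsilon^2,1,\varepsilon^2),\qquad \hat\Theta=[-\tfrac74\ \ 1\ \ 0].
\]
Choose $P=c_1=c_2=\mu=\nu=\tau=1$, $\alpha=\beta=2$, $c=16$ and $L=0$. The controller is $u=0$, and $H=-\frac12+\Delta^2+\frac1\rho$ for $\rho>1$.

\subsection{Direct Data-Driven Control}
Let $\varepsilon=1$, $\Delta=0$ and $\rho=4$. Then $H=-\frac14$, so $M\prec0$ by Theorem~\ref{th:indirect}.

\emph{Consistency is needed.} On $\X=[-1,1]$, the plant $\dot x=-\frac34x+x\cos(\pi x)+u$ generates these data without disturbance. It satisfies the residual bound for $\Theta=[-\frac34\ 1\ 0]$. Yet the origin is unstable, since $f'(0)=\frac14$. Here $\Theta\notin\mathcal C$, because the residuals at the samples are not zero. The data equation (20) of \cite{Lin} omits these residuals, so it is a real hypothesis: $\Delta$ must cover them as well as the process disturbance.

\emph{Admissibility is needed.} Let $\X=[-1,1]\cup[3,4]$ and $g_1=1$. Let $f$ be smooth, with $f(x)=-\frac74x$ on $\X$ and $f(2)=0$. Assumption~\ref{as:model} holds with zero residual, and $\X_{RoA}=\X$. The undisturbed solution from $x(0)=3$ leaves $\X$ and never passes the equilibrium at $2$.

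\subsection{Indirect Data-Driven Control}
Let $\varepsilon=0.1$, $\Delta=0.4$ and $\X=[-1,1]$. The plant $\dot x=\frac14x+u+\overline d$ generates the data with $\overline d_j=-2x_j$. Since $\sum_j\overline d_j^{\,2}=\Delta^2$, Assumption~\ref{as:model} holds with zero residual.

Here $\lambda_{\min}(W_0W_0^\top)=0.04$. The reciprocal value $\rho=25$ gives $H=-0.3$, so it would certify $u=0$ for an unstable plant. The correction in Theorem~\ref{th:indirect} is therefore needed.

\section{Conclusions}
For a data-consistent model with a proportional residual bound, and for solutions in the operating region, the direct stabilization theorem of Lin et al.\ follows from one substitution and a scalar differential inequality. With its eigenvalue constant corrected, their indirect theorem reduces to the direct one. Whether a similar substitution shortens the proofs of discrete-time and sum-of-squares designs such as \cite{Xie} is left for future work.

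\begin{thebibliography}{99}
\bibitem{Petersen} A.~Bisoffi, C.~De Persis, and P.~Tesi. Data-driven control via Petersen's lemma. arXiv:2109.12175, 2021.
\bibitem{Setpoint} A.~Bisoffi, D.~M. Steeman, and C.~De Persis. Setpoint control of bilinear systems from noisy data. arXiv:2404.03594, 2024.
\bibitem{Boyd} S.~Boyd, L.~El Ghaoui, E.~Feron, and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{Goswami} D.~Goswami and D.~A. Paley. Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A Koopman spectral approach. \emph{IEEE Transactions on Automatic Control}, 67(6), 2022.
\bibitem{Khlebnikov} M.~V. Khlebnikov. Quadratic stabilization of bilinear control systems. \emph{Automation and Remote Control}, 77(6):980--991, 2016.
\bibitem{Koopman} B.~O. Koopman. Hamiltonian systems and transformation in Hilbert space. \emph{Proceedings of the National Academy of Sciences}, 17(5):315--318, 1931.
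\bibitem{Lin} Y.~Lin, B.~Wu, N.~Bai, Z.~Sun, Y.~Ren, C.~Chen, and Z.~Duan. Integrating uncertainties for Koopman-based stabilization. arXiv:2508.11533, 2025.
\bibitem{Seuret} A.~Seuret and S.~Tarbouriech. Robust data-driven control design for linear systems subject to input saturations. arXiv:2303.04455, 2023.
\bibitem{Kernel} R.~Str\"asser, M.~Schaller, J.~Berberich, K.~Worthmann, and F.~Allg\"ower. Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control. arXiv:2503.13407, 2025.
\bibitem{Strasser} R.~Str\"asser, M.~Schaller, K.~Worthmann, J.~Berberich, and F.~Allg\"ower. Koopman-based feedback design with stability guarantees. arXiv:2312.01441, 2023.
\bibitem{vanWaarde} H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi. From noisy data to feedback controllers: Non-conservative design via a matrix S-lemma. arXiv:2006.00870, 2020.
\bibitem{Xie} Y.~Xie, Z.~Xiong, J.~Berberich, A.~Papachristodoulou, and F.~Allg\"ower. A Koopman set-membership approach for nonlinear data-driven control with stability guarantees. arXiv:2606.01378, 2026.
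\end{thebibliography}

\end{document}
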